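# Which assets does Onflow keep? Exact selection of the Kelly assets at every learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onflow is an online portfolio algorithm whose softmax logits follow a gradient flow for a fixed time $\tau$ after each price move. Its known convergence result replaces the observed returns by the true gradient. We ask what the algorithm holds in the long run when it is fed the prices themselves, so that the noise never dies out.

In a log-normal market without fees and without borderline assets, Onflow almost surely keeps exactly the assets of the long-only Kelly portfolio. This holds for every $\tau$, however large, in continuous trading and for all sufficiently short trading periods. The other weights decay at rate $1/t$, and wealth grows as fast as if the right assets had been named in advance. For two assets traded continuously, Onflow is guaranteed not to trail the better one if and only if $\tau\le 1/2$.

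The selection property depends on solving the flow exactly. With one explicit Euler step, which is ordinary stochastic gradient ascent, it fails at every learning rate: an asset carrying 99% of the Kelly portfolio can be discarded almost surely.

## 1 Motivation and literature review

When short sales are forbidden, the growth-optimal portfolio of Kelly (1956) often leaves out many of the available assets. An investor who learns it from prices must therefore find both the right assets and their proportions. Online methods, such as the universal portfolio of Cover (1991) and the exponentiated gradient (EG) rule of Helmbold et al. (1998), attempt this without estimating a model.

Turinici and Brugière (2023) proposed Onflow, which writes the allocation as a softmax and integrates the gradient flow of the latest log return for a time $\tau$. Exact integration of a per-sample flow had been used for linear models by Karampatziakis and Langford (2011). The convergence result for Onflow concerns log-normal assets without fees. As in Mei et al. (2020) and Agarwal et al. (2021), it assumes the true gradient. The experiments, however, use observed returns and a constant $\tau$. In that regime the proportions need not settle, but one can still ask whether the *list of assets* comes out right.

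The closest results concern gradient bandits. Mei et al. (2024) proved almost sure convergence to the best arm for every constant learning rate. Jia and Ouyang (2026) did the same for the diffusion model of Lattimore (2026). In these works the objective is linear and the optimum is a vertex, where the softmax noise vanishes. A Kelly portfolio can lie inside a face of any dimension, where the noise persists.

For mirror descent with persistent noise, Mertikopoulos and Staudigl (2018) obtain concentration near interior optima and convergence to sharp ones. Hofbauer and Imhof (2009) study recurrence and transience of stochastic replicator dynamics. In these models, unlike in Onflow, the score of a rarely used asset keeps moving at full speed. Finally, Lee and Wright (2012) and Duchi and Ruan (2021) identify active constraints by dual averaging with decreasing steps.

We prove identification of an optimal face of arbitrary dimension at an arbitrary constant learning rate, with the exact rate of elimination. We also show that the same statement is false for ordinary stochastic gradient ascent on the logits, so the bandit theorems do not simply carry over.

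Two ingredients of the proof have earlier sources. The conserved sum of the logits and their negative exponentials are used in the bandit papers above. Passing from boundary averages to finite-horizon estimates by compactness comes from stochastic persistence theory (Hening and Nguyen, 2018; Benaïm, 2018). That theory compares exponential invasion rates, which all vanish here, so we measure progress on a different scale and with a random clock.

Section 2 defines the processes and this clock. Section 3 proves the main result. Section 4 treats the growth rate and the Euler scheme, and Section 5 concludes.

## 2 Onflow on noisy prices: intuition and formal definition

### 2.1 The market and the two algorithms

The prices of $K$ assets satisfy
$$dP^k_t/P^k_t=\mu_k\,dt+(\sigma\,dB_t)_k,\qquad \Sigma=\sigma\sigma^T,$$
where $B$ is a standard Brownian motion. We write $\mathcal S_K$ for the unit simplex, $e_k$ for its vertices, $\mathbf 1$ for the vector of ones, and $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$. Components are written $\pi_k$, or $\pi_t(k)$ when time is displayed.

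A constant allocation $\pi$ has growth rate $R(\pi)=\langle\mu,\pi\rangle-\frac12\|\pi\|_\Sigma^2$. If $\Sigma$ is non-singular, $R$ has a unique maximizer $\pi^\star$ on $\mathcal S_K$, the Kelly portfolio. Let $F$ be its support and $n=|F|$. The *shortfall* of asset $k$ is
$$\delta_k=\langle\pi^\star-e_k,\nabla R(\pi^\star)\rangle\ge0,$$
and it vanishes on $F$. We say that there is no borderline asset if
$$\delta_k>0\quad\text{for all }k\notin F. \tag{ND}$$
This is the usual strict complementarity condition. For given $\Sigma$, it holds for all $\mu$ outside finitely many hyperplanes.

Let $S$ be the softmax map, $\pi_t=S(H_t)$, and $J=J(\pi)=\operatorname{diag}(\pi)-\pi\pi^T$. Trading takes place without fees at multiples of $h\in(0,1]$, and $f=(P^k_{t+h}/P^k_t)_k$ is the vector of price relatives. **Onflow** sets $H_{t+h}=\mathcal H(\tau)$, where
$$\mathcal H(0)=H_t,\qquad \mathcal H'(u)=\frac{J(S(\mathcal H(u)))\,f}{\langle S(\mathcal H(u)),f\rangle}. \tag{1}$$
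The **Euler scheme**, which Turinici and Brugière suggest for large $K$, is
$$H_{t+h}=H_t+\tau\,\frac{J(\pi_t)f}{\langle\pi_t,f\rangle}. \tag{2}$$
Both processes are taken to be constant between trading times.

The case $h=0$ denotes their diffusion limits,
$$dH=\tau J\nabla R(\pi)\,dt+\tau J\sigma\circ dB\quad\text{(Onflow)},\qquad dH=\tau J\nabla R(\pi)\,dt+\tau J\sigma\,dB\quad\text{(Euler)}. \tag{3}$$
To obtain (3), expand one step to second order in $r=f-\mathbf 1$, using $J\mathbf 1=0$, $\mathbb Er=\mu h+O(h^2)$ and $\mathbb E\,rr^T=\Sigma h+O(h^2)$. Solving the ODE produces a Stratonovich integral, as in Wong and Zakai (1965).

Below, $c$ and $C$ are positive constants that do not depend on $h$, on time or on the state. Asymptotic relations as $t\to\infty$ may involve random constants.

### 2.2 Inverse weights and the intrinsic clock

All these processes conserve $\sum_kH_k$, which we normalize to zero. Put
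$$y_k=e^{-H_k},\qquad m=\Big(\sum_ke^{H_k}\Big)^{-1},\qquad s_t=\tau\int_0^tm_u\,du .$$
Then
$$\prod_ky_k=1,\qquad \pi_ky_k=m=\Big(\prod_i\pi_i\Big)^{1/K}\le1. \tag{4}$$
We call $s$ the *clock*, and $s_t^{-1}\int_0^t\varphi(\pi)\,ds$ the *clock average* of a function $\varphi$.

Along the flow (1),
$$y_k'=-m\,\frac{\langle e_k-\pi,r\rangle}{\langle\pi,f\rangle},\qquad \pi'=\frac{J^2r}{\langle\pi,f\rangle},\qquad(\ln m)'=-\frac{\langle J\pi,r\rangle}{\langle\pi,f\rangle}. \tag{5}$$
Up to multiples of $\mathbf 1$, the vector $y$ therefore moves on a straight line with direction $-r$. The speed is random, but it is the same for all assets. This is the property that the Euler scheme lacks.

For either algorithm, one step changes each $H_k$ by at most $\tau$. It has the form $\Delta y=m\Psi(\pi,f)$, where $\Psi$ is smooth on $\mathcal S_K\times(0,\infty)^K$. Set
$$\tilde\pi=\pi+\tfrac\tau2J\pi,\qquad\text{so that}\qquad\langle\tilde\pi,\mathbf 1\rangle=1,\quad|\tilde\pi_k|\le(1+\tfrac\tau2)\pi_k. \tag{6}$$
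Integrating (5) gives, for Onflow,
$$\Psi_k=-\tau\langle e_k-\pi,r\rangle\big(1-\langle\tilde\pi,r\rangle\big)+\tfrac{\tau^2}2|Jr|^2+O\big(|\ln f|^3e^{C|\ln f|}\big).$$
For the Euler scheme, replace $\tilde\pi$ by $\pi$ and $|Jr|^2$ by $\pi_k\langle e_k-\pi,r\rangle^2$.

Hence $\mathbb E|\Psi|^2\le Ch$, and $D^h:=\mathbb E\Psi/(\tau h)=D+O(\sqrt h)$ uniformly on $\mathcal S_K$, where
$$D_k(\pi)=\langle e_k-\pi,\Sigma\tilde\pi-\mu\rangle+\tfrac\tau2\operatorname{tr}(J^2\Sigma)\qquad\text{(Onflow)}, \tag{7}$$
$$D_k(\pi)=\langle e_k-\pi,\Sigma\pi-\mu\rangle+\tfrac\tau2\pi_k\|e_k-\pi\|_\Sigma^2\qquad\text{(Euler)}. \tag{8}$$
For $h=0$, Itô's formula gives $dy_k=D_k\,ds-\tau m\langle e_k-\pi,\sigma\,dB\rangle$, and we set $D^0=D$. In all cases, at trading times,
$$y_t=y_0+\int_0^tD^h(\pi)\,ds+M_t, \tag{9}$$
where $M$ is a martingale whose predictable bracket grows at most $C$ times as fast as $s$.

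On the event $\{s_\infty<\infty\}$, the martingale $M$ converges and $y$ is bounded. By (4), $H$ is then bounded and $m$ is bounded below, which is a contradiction. With the martingale law of large numbers we obtain, almost surely,
$$s_t\to\infty,\qquad M_t=o(s_t),\qquad y_t=O(s_t). \tag{10}$$

The evolution of $(\pi_t,\ln(m_t/m_0))$ depends only on $\pi_t$ and the returns, with coefficients that are smooth on the *closed* simplex. We may thus start from a boundary point with support $G$. The result is the same algorithm run on the sub-market $G$, with $m$ the geometric mean of the non-zero weights. On that face, $D_k$ agrees with the drift of the sub-market for $k\in G$.

Lastly, we use the standard diffusion approximation theorem (Stroock and Varadhan, 1979, Chapter 11). Markov chains converge in law to an SDE with Lipschitz coefficients if their starting points converge, their first two incremental moments divided by $h$ converge uniformly to its drift and covariance, and their third absolute moments are uniformly $o(h)$. Together with the continuous dependence of SDEs on their coefficients, this shows that the law of $(\pi_t,m_t/m_0)_{t\ge0}$ is jointly continuous in $(h,\pi_0,\mu,\sigma)$ at $h=0$, for $\pi_0\in\mathcal S_K$.

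Nothing in this subsection requires $\Sigma$ to be non-singular.

## 3 Theoretical selection results

**Proposition 1 (main result).** *Let $\Sigma$ be non-singular and let $\tau>0$ be arbitrary. There is $h_0=h_0(\mu,\Sigma,\tau)>0$ such that, for every $h\in[0,h_0]$ and every initial vector of logits, Onflow has the following properties almost surely.*

1. *We have $\pi_t(k)\to0$ whenever $\delta_k>0$. If $h=0$, then $y_t/s_t\to\delta$.*

*If (ND) holds, then in addition:*

2. *Every Kelly asset is kept. For $i\in F$ and every $\alpha>0$,*
$$\pi_t(i)=t^{-o(1)},\qquad\limsup_{t\to\infty}\frac1t\int_0^t\pi_u(i)^{-\alpha}\,du<\infty .$$
3. *Onflow run on the sub-market $F$ has a unique invariant probability $\nu$ under which all $n$ weights are positive. The normalized occupation measures of $\pi_t$ converge weakly to $\nu$. The long-run growth rate of wealth equals that of Onflow run on $F$ alone.*
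4. *For $k\notin F$ we have $\pi_t(k)=O(1/t)$. If $h=0$, then, with $\hat m(\pi)=(\prod_{i\in F}\pi_i)^{1/n}$,*
$$\pi_t(k)\sim\frac{n}{K\tau\delta_k\,t}\cdot\frac{\hat m(\pi_t)}{\int\hat m\,d\nu}.$$

The proof rests on a criterion that applies to both algorithms. Fix $v\in\mathbb R^K$. For an integer $N\ge1$, let $\theta_N$ be the first trading time at which $s\ge Nm_0$, and set
$$I_N^h(\pi)=\mathbb E_\pi\Big[\frac1{Nm_0}\int_0^{\theta_N}\langle v,D^h\rangle\,ds\Big],\qquad\pi\in\mathcal S_K .$$
Since $m$ changes by a factor of at most $e^\tau$ per step, $Nm_0\le s_{\theta_N}\le CNm_0$. The variable inside the expectation is therefore bounded. For $h=0$ the clock is continuous, strictly increasing and unbounded, so $\theta_N$ is an almost surely continuous functional of the path. Consequently $I_N^h(\pi)$ is jointly continuous in $(h,\pi,\mu,\sigma)$ at $h=0$.

We say that $v$ *rises at* $\pi$ if $I_N^0(\pi)>0$ for some $N$. By Fatou's lemma, this holds if the clock average of $\langle v,D\rangle$ has almost surely a positive lower limit for the diffusion started at $\pi$.

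**Lemma 2.** *Consider either algorithm, with $\Sigma$ non-singular and $K\ge2$. Suppose that $v$ has a positive entry and rises at every boundary point of $\mathcal S_K$. Then there is $h_0>0$ such that, for $0\le h\le h_0$ and every interior starting point,*
$$\liminf_{t\to\infty}\ \langle v,y_t\rangle/s_t>0\quad\text{almost surely}. \tag{11}$$

*Proof.* Let $\mathcal C$ be any compact set on which $v$ rises. By continuity and compactness, there are a relatively open set $\mathcal O\supset\mathcal C$, constants $c,h_0>0$, and a measurable function $N(\cdot)$ on $\mathcal S_K$ with finitely many positive integer values, such that
$$I^h_{N(\pi)}(\pi)\ge2c\qquad\text{for }\pi\in\mathcal O,\ h\le h_0 .$$

Start from an interior point and cut time into blocks. Set $T_0=0$ and $\ell_j=N(\pi_{T_j})m_{T_j}$, and let $T_{j+1}$ be the first trading time with $s\ge s_{T_j}+\ell_j$. With $L_j=\sum_{i<j}\ell_i$, we have $\ell_j\le C$ and $L_j\le s_{T_j}\le CL_j$. Since $m$ is bounded below on bounded time intervals, $T_j\to\infty$, and hence $L_j\to\infty$.

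By (9) and the strong Markov property,
$$Y_j:=\langle v,y_{T_j}\rangle=Y_0+\sum_{i<j}\ell_i\,I^h_{N(\pi_{T_i})}(\pi_{T_i})+Z_j, \tag{12}$$
where $Z$ is a square-integrable martingale with $Z_0=0$ and $\langle Z\rangle_j\le CL_j$. Thus $Z_j=o(L_j)$. By (9) and (10), $y$ varies by $o(L_j)$ within block $j$. Therefore
$$\text{(11) holds almost surely on the event }\{\pi_{T_j}\in\mathcal O\text{ for all large }j\}. \tag{13}$$

First take $h=0$ and let $\mathcal C$ be the boundary. Then $y$ is bounded outside $\mathcal O$, so there is $a$ such that $\langle v,y\rangle\ge a$ implies $\pi\in\mathcal O$. Because $v$ has a positive entry, some starting point satisfies $Y_0\ge a+1$.

The inequality of Dubins and Savage (1965) states that, for $\gamma>0$,
$$\mathbb P\big(\exists j:\ Z_j\le-1-\gamma\langle Z\rangle_j\big)\le\frac1{1+\gamma}.$$
With positive probability, then, $Z_j>-1-cL_j$ for all $j$. On this event, induction in (12) gives $Y_j\ge a+cL_j$ and $\pi_{T_j}\in\mathcal O$ for all $j$. By (13), $|H_t|\to\infty$ with positive probability.

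On $\mathbf 1^\perp$, the diffusion $H$ has smooth bounded coefficients and positive definite covariance $\tau^2J\Sigma J$. Such a diffusion is either recurrent, or tends to infinity almost surely from every starting point (Pinsky, 1995, Chapter 2). The second alternative must hold. So, from every interior point, $\pi_t$ eventually stays in $\mathcal O$, and (13) proves (11) for $h=0$.

By (9) and (10), $v$ now rises at the interior points as well. Applying (13) with $\mathcal C=\mathcal O=\mathcal S_K$ proves (11) for all small $h$. ∎

*Proof of Proposition 1.* We use the matrix
$$A=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^T\Sigma^{-1}}{\langle\mathbf 1,\Sigma^{-1}\mathbf 1\rangle}.$$
It is symmetric and positive semidefinite with kernel $\mathbb R\mathbf 1$, and $A\Sigma w=w$ for $w\perp\mathbf 1$. By (7), there is a polynomial $\lambda$ such that
$$D=\delta+\Sigma(\tilde\pi-\pi^\star)+\lambda(\pi)\mathbf 1,\qquad\text{hence}\qquad AD=A\delta+\tilde\pi-\pi^\star. \tag{14}$$

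**Proof of step 1.** We prove two assertions by induction on $K$:

- (a) for each $v$ with $\langle v,\delta\rangle>0$, the conclusion of Lemma 2 holds;
- (b) for $h=0$, $y_t/s_t\to\delta$ almost surely.

Both are trivial for $K=1$. They imply step 1: take $v=e_k$ in (a) and use $\pi_k\le1/y_k$.

Start the diffusion at a boundary point with support $G$. Let $\pi^G$ maximize $R$ on the closed face $G$, and put $\delta_k^G=\langle\pi^G-e_k,\nabla R(\pi^G)\rangle$ for all $k\le K$. As in (14),
$$D=\delta^G+\Sigma(\tilde\pi-\pi^G)+\lambda^G(\pi)\mathbf 1 .$$
Let $(w,\bar\lambda)$ be a limit point of the clock averages of the bounded function $(\tilde\pi-\pi^G,\lambda^G)$. Assertion (b) for the sub-market, with (9) and (10), gives $(\Sigma w)_k+\bar\lambda=0$ for $k\in G$. The vector $w$ is supported in $G$ and sums to zero, so $\|w\|_\Sigma^2=0$. Thus $w=0$ and $\bar\lambda=0$. The clock average of the *whole* vector $D$ therefore converges to $\delta^G$.

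Now suppose $\langle v,\delta\rangle>0$ and put $v'=v-\kappa\pi^\star$ with $\kappa>0$. If $G\supset F$, then $\delta^G=\delta$ and $\langle v',\delta^G\rangle=\langle v,\delta\rangle>0$. Otherwise, concavity gives
$$-\langle\pi^\star,\delta^G\rangle=\langle\pi^\star-\pi^G,\nabla R(\pi^G)\rangle\ge R(\pi^\star)-R(\pi^G)>0 .$$
For large $\kappa$, then, $v'$ rises on the whole boundary. Some $k$ has $v_k\delta_k>0$, and for this index $v'_k=v_k>0$. Lemma 2 applies to $v'$. Since $\langle v,y\rangle\ge\langle v',y\rangle$, this proves (a).

To prove (b), assume first that $\delta\ne0$. By (a), almost surely every limit point $z$ of the bounded family $y_t/s_t$ satisfies $\langle v,z\rangle>0$ for all rational $v$ with $\langle v,\delta\rangle>0$. Hence $z$ is a positive multiple of $\delta$.

Also $\pi_k\to0$ whenever $\delta_k>0$. By (6) and (14),
$$\langle A\delta,D\rangle=\langle A\delta,\delta\rangle+\langle\delta,\tilde\pi\rangle\longrightarrow\langle A\delta,\delta\rangle .$$
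It follows from (9) that $\langle A\delta,z\rangle=\langle A\delta,\delta\rangle$. This number is positive, because $\delta$ is not a multiple of $\mathbf 1$. Thus $z=\delta$.

If $\delta=0$, then (14), (4) and (6) give $\langle Ay,D\rangle\le\langle y,\tilde\pi\rangle\le C$. By Itô's formula,
$$\tfrac12\langle Ay_t,y_t\rangle\le\tfrac12\langle Ay_0,y_0\rangle+Cs_t+\int_0^t\langle Ay,dM\rangle .$$
The last term has bracket $O(s_t^3)$, so it is $o(s_t^2)$. All differences $y_i-y_k$ are therefore $o(s)$. Since $\min_ky_k\le1$, we obtain $y=o(s)$.

**Proof of step 2.** Fix $\eta\in(0,1)$, to be chosen small. Apply (a) to the vectors $\eta e_k-e_i$ with $i\in F$ and $k\notin F$. For small $h$, almost surely, at all large times,
$$\pi_k\le\eta\,\pi_i\qquad\text{for all }i\in F,\ k\notin F. \tag{15}$$
This condition is empty if $n=K$.

We renormalize the Kelly assets by setting
$$b=\prod_{k\notin F}y_k^{-1/n},\qquad\hat y=y_F/b,\qquad\rho=\max_{i\in F}\hat y_i,\qquad\varepsilon=\sum_{k\notin F}\pi_k .$$
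Then $\prod_{i\in F}\hat y_i=1$, $\rho\ge1$, and $\pi_i\hat y_i=m/b=\hat m\le1$. Under (15), the largest weight belongs to $F$ and is at least $1/K$, while $\min_i\hat y_i\ge\rho^{1-n}$. Therefore
$$\hat m\ge\rho^{1-n}/K,\qquad\min_{i\in F}\pi_i=\hat m/\rho\ge\rho^{-n}/K,\qquad\varepsilon\rho\le K\eta\,\hat m. \tag{16}$$

For a process $X$, let $\mathbb LX$ and $\mathbb QX$ be the conditional expectations of $\Delta X/h$ and $|\Delta X|^2/h$. For $h=0$ they denote the Itô drift and the rate of quadratic variation.

Over one step, $1/b$ is multiplied by
$$1+\vartheta=\prod_{k\notin F}(1+\pi_k\Psi_k)^{1/n},$$
where each $1+\pi_k\Psi_k$ lies in $[e^{-\tau},e^\tau]$. Taylor's formula gives $|\vartheta|\le C\min(1,\varepsilon|\Psi|)$ and $|\mathbb E\vartheta|\le C\varepsilon h$. Since $\Delta\hat y=\hat m(1+\vartheta)\Psi_F+\vartheta\hat y$, it follows from (16) that, in any state satisfying (15),
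$$\mathbb L\hat y=\tau\hat m\big[D_F+O(\eta+\sqrt h)\big],\qquad\mathbb Q\hat y\le C\hat m^2. \tag{17}$$
For $h=0$, Itô's product rule gives the same bounds, because the drift and volatility of $\ln b$ are $O(\varepsilon)$.

Let $\hat A$ be the matrix $A$ of the sub-market $F$, and put $W=1+\frac12\langle\hat A\hat y,\hat y\rangle$. Since $\min_i\hat y_i\le1$, we have $c\rho^2\le W\le C\rho^2$. From (14), (6) and $\delta_F=0$,
$$\hat AD_F=\tilde\pi_F-\pi_F^\star+O(\varepsilon),\qquad\text{so}\qquad\langle\hat A\hat y,D_F\rangle\le C-\rho\min_{i\in F}\pi_i^\star .$$
Choose $\eta$, and then $h_0$, so small that the error in (17) absorbs at most half of the negative term. Then
$$\langle\hat A\hat y,\mathbb L\hat y\rangle\le\hat m\,(C-c\rho).$$

Let $\alpha\ge1$. One step multiplies each $\hat y_i$ by at most $e^{2\tau}$, so the Hessian of $W^\alpha$ is $O(\rho^{2\alpha-2})$ on the segment joining consecutive values of $\hat y$. Taylor's or Itô's formula, followed by (16), gives under (15)
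$$\mathbb LW^\alpha\le\hat m\,\rho^{2\alpha-2}(C'_\alpha-c'_\alpha\rho)\le C_\alpha-c_\alpha\rho^{2\alpha-n},\qquad\mathbb QW^\alpha\le C_\alpha\rho^{4\alpha}. \tag{18}$$
The choices of $\eta$ and $h_0$ do not depend on $\alpha$.

Fix a trading time $t_0$, an integer if $h=0$. Let $\zeta$ be the infimum of the times $t\ge t_0$ at which (15) fails. Almost surely, $\zeta=\infty$ for some such $t_0$.

All moments of $W_{t_0}$ are finite, since $H$ has bounded increments or bounded coefficients. Hence (18) gives $\mathbb E\int_{t_0}^{t\wedge\zeta}\rho^q\,du=O(t)$ for every $q$. The martingale part of $W^\alpha_{t\wedge\zeta}$ thus has second moment $O(t)$. By Doob's inequality at dyadic times and the Borel–Cantelli lemma, it is $o(t)$ almost surely. We conclude that
$$\limsup_{t\to\infty}\frac1t\Big(W_t^\alpha+c_\alpha\int_0^t\rho_u^{2\alpha-n}\,du\Big)\le C_\alpha\quad\text{almost surely}. \tag{19}$$
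Since $\alpha$ is arbitrary, (16) and (19) prove step 2.

**Proof of step 3.** The process $\pi$ is Feller on the compact set $\mathcal S_K$. For such a process, almost surely every limit point of the occupation measures is invariant (see, for example, Benaïm, 2018). By steps 1 and 2, every limit point is carried by the open face $F$, and all negative moments of its weights in $F$ are finite.

It remains to show that this open face carries at most one invariant probability. This is trivial for $n=1$, and it follows from ellipticity for $h=0$.

For $h>0$, consider the step (1) of the sub-market as a function of $\ln f$. At $\ln f=0$ it leaves $H$ fixed, and its derivative $\tau J$ maps onto $\mathbf 1^\perp$. Also, $\ln f$ has a positive continuous density. By the implicit function theorem, every point of $\mathbf 1^\perp$ lies in a ball from which the transition kernel dominates a positive multiple of Lebesgue measure on that ball. Chaining such balls shows that the chain is Lebesgue-irreducible, which implies uniqueness.

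By the martingale law of large numbers, the growth rate is $\int R\,d\nu$ if $h=0$, and $h^{-1}\int\mathbb E\ln\langle\pi,f\rangle\,d\nu(\pi)$ if $h>0$. After decreasing $h_0$ if necessary, the same conclusion applies to the sub-market $F$.

**Proof of step 4.** By (a) and (10), $y_k\asymp s$ for $k\notin F$. Hence $b\asymp s^{1-K/n}$. Step 3 gives $\int_0^t\hat m\,du\sim\bar m\,t$, where $\bar m=\int\hat m\,d\nu>0$. Since $ds=\tau b\hat m\,dt$, we obtain $s_t^{K/n}\asymp t$, and so
$$\pi_k=b\hat m/y_k\asymp\hat m/t .$$

If $h=0$, then $y_k\sim\delta_ks$ and $b\sim b_\infty s^{1-K/n}$, where $b_\infty=\prod_{k\notin F}\delta_k^{-1/n}$. The same calculation gives
$$s_t^{K/n}\sim\frac Kn\,\tau b_\infty\bar m\,t,\qquad\pi_k\sim\frac{b_\infty\hat m}{\delta_k\,s^{K/n}},$$
which is the stated equivalent. ∎

*Remark 1.* For $h=0$, steps 3 and 4 show that the total shortfall paid on the wrong assets satisfies
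$$\frac1{\ln t}\int_0^t\langle\delta,\pi_u\rangle\,du\longrightarrow\frac{n(K-n)}{K\tau}.$$
The limit depends on the market only through $K$ and $n$.

## 4 Consequences and discussion

### 4.1 The growth rate and the choice of $\tau$

The learning rate does not affect which assets are kept, but it governs the fluctuations of their weights. Take $h=0$ and let $g_\tau$ be the long-run growth rate of Onflow. Under (ND), Proposition 1 gives
$$g_\tau=R(\pi^\star)-\tfrac12\int\|\pi-\pi^\star\|_\Sigma^2\,d\nu. \tag{20}$$

**Proposition 3.** *Assume that $\Sigma$ is non-singular and that (ND) holds.*

1. *We have $R(\pi^\star)-g_\tau\le C\tau$, where $C$ depends only on the market.*
2. *Let $K=2$ and $g_{\rm best}=\max(R(e_1),R(e_2))$. For $\tau<1$,*
$$g_\tau-g_{\rm best}\ge\frac{1-2\tau}{1-\tau}\,\big(R(\pi^\star)-g_{\rm best}\big),$$
*and the factor is optimal. The inequality $g_\tau\ge g_{\rm best}$ holds in all such markets if and only if $\tau\le1/2$.*

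**Proof of step 1.** We may assume $K=n\ge2$ and $\tau\le1$. Then $\mathbb Ly=\tau mD$ and $\mathbb Qy\le C\tau^2m^2$, with $C$ independent of $\tau$. The derivation of (18) now gives
$$\mathbb LW^\alpha\le\tau\,(C_\alpha-c_\alpha\rho^{2\alpha-n})$$
with constants independent of $\tau$. Every moment of $\rho$ under $\nu$ is therefore bounded uniformly in $\tau$.

Let $V=\langle\pi^\star,y\rangle$, so that $c\rho\le V\le\rho$ and $mV^{n-1}\ge c$. By (7), $\langle\pi^\star,D\rangle=-\|\pi-\pi^\star\|_\Sigma^2+O(\tau)$. Thus
$$\mathbb LV^n\le-c\tau\|\pi-\pi^\star\|_\Sigma^2+C\tau^2\rho^{n-1}.$$
The left side has integral zero under $\nu$, and (20) concludes.

**Proof of step 2.** If $n=1$, both sides of the inequality vanish. Otherwise write $\pi^\star=(p,1-p)$ with $p\le1/2$, and set $\pi=(x,1-x)$, $w=x(1-x)$ and $\gamma=\|e_1-e_2\|_\Sigma$. By (3),
$$dx=2\tau w^2\gamma^2(p-x)\,dt+2\tau w^2\gamma\circ dB$$
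for a scalar Brownian motion $B$.

Let $u$ be a primitive of $1/(2w^2)$, and let
$$\phi(x)=\frac12\Big[\frac px+\frac{1-p}{1-x}+(1-2p)\ln\frac x{1-x}\Big],\qquad\text{so that}\qquad\phi'(x)=\frac{x-p}{2w^2}.$$
Then
$$du=\tau\gamma^2(p-x)\,dt+\tau\gamma\,dB,\qquad\mathbb L\phi=\tau\gamma^2\big[\tau w^2-(x-p)^2\big].$$
Both $u$ and $\phi$ are $\nu$-integrable. Stationarity therefore gives $\int x\,d\nu=p$ and
$$\operatorname{Var}_\nu x=\tau\int w^2\,d\nu\le\tau\,(p^2+\operatorname{Var}_\nu x).$$
So $\operatorname{Var}_\nu x\le p^2\tau/(1-\tau)$. Since $R(\pi^\star)-g_{\rm best}=\gamma^2p^2/2$, the inequality follows from (20).

For optimality, note that the equation for $u$ gives $\nu(dx)\propto w^{-2}e^{-2\phi/\tau}dx$. Let $p\to0$. The variables $z=x/p$ have mean one, so they are tight. Up to constant factors, their densities converge uniformly on bounded sets to $z^{-2-1/\tau}e^{-1/(\tau z)}$.

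The limit is an inverse gamma law with mean one. Its variance is $\tau/(1-\tau)$ if $\tau<1$, and infinite otherwise. By Fatou's lemma, $\liminf p^{-2}\operatorname{Var}_\nu x$ is at least this variance, which exceeds one exactly when $\tau>1/2$. ∎

*Remark 2.* At $\tau=0.05$, the value used by Turinici and Brugière for pairs without fees, continuously traded Onflow earns more than 94% of the largest possible gain over the better asset. EG has no guarantee of this kind. With learning rate $\eta$, its logit difference solves $dz=\eta(\gamma^2(p-x)\,dt+\gamma\,dB)$, so the stationary law of $x$ is $\mathrm{Beta}(2p/\eta,\,2(1-p)/\eta)$; compare Hofbauer and Imhof (2009). For any $\eta>0$, the variance $p(1-p)\eta/(2+\eta)$ exceeds $p^2$ when $p$ is small.

### 4.2 Comparison with the explicit Euler scheme

**Proposition 4.** *Let $\tau>0$ and $q\in(0,1)$. There are $h_0>0$ and a market of three assets, with $\Sigma$ non-singular, $\pi^\star$ interior and $\pi_3^\star>1-q$, such that the Euler scheme satisfies $\pi_t(3)\to0$ almost surely for every $h\in[0,h_0]$ and every initial vector of logits.*

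*Proof.* Let $0<p<q$ and $\beta=(1-p,-p,-q)$. The portfolios $(q,0,1-p)/(1-p+q)$ and $(p,1-p,0)$ are orthogonal to $\beta$, and the third weight of the first exceeds $1-q$. A suitable mixture $\pi^\star$ of them is therefore interior, with $\pi^\star_3>1-q$ and $\langle\beta,\pi^\star\rangle=0$.

Let $\sigma$ have columns $\mathbf 1$, $\beta$ and $\epsilon e_3$, and put $\mu=\Sigma\pi^\star$. For $\epsilon>0$, the matrix $\Sigma$ is non-singular and $\pi^\star$ is the Kelly portfolio.

We show that, for small $p$ and $\epsilon=0$, the vector $v=e_3-2e_2$ rises on the whole boundary. By continuity and compactness, it then does so for small $\epsilon>0$. Lemma 2 gives $y_3\ge\langle v,y\rangle\to\infty$, and so $\pi_3\to0$.

For $\epsilon=0$, put $\bar\beta=\langle\beta,\pi\rangle$. Formula (8) becomes
$$D_k=\bar\beta(\beta_k-\bar\beta)+\tfrac\tau2\pi_k(\beta_k-\bar\beta)^2 .$$
At the vertices $e_1$, $e_2$ and $e_3$, the value of $\langle v,D\rangle$ is respectively $(1-p)(1+p-q)$, $p(q-p)$ and $2q(q-p)$. All three are positive.

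On an open edge $\{i,k\}$ with $\beta_i>\beta_k$, the difference $z=H_i-H_k$ solves
$$dz=a(z)\,(-\bar\beta\,dt+dB),\qquad a=2\tau(\beta_i-\beta_k)\pi_i\pi_k .$$
Its scale density is $\exp(\int2\bar\beta/a)$, and its speed density is $a^{-2}\exp(-\int2\bar\beta/a)$.

On the edge $\{2,3\}$ we have $\bar\beta\le-p$. The scale function is thus finite at $+\infty$ and infinite at $-\infty$. Hence $\pi\to e_2$ almost surely, and $v$ rises on this edge.

On the other two edges, $\bar\beta$ has a positive limit at $+\infty$ and a negative limit at $-\infty$, so $z$ is positive recurrent. Clock averages then converge to averages under the speed measure weighted by $m=\sqrt{\pi_i\pi_k}$. Let $\bar D$ be the limiting average of $D$. Recurrence and (9) force $\bar D_i=\bar D_k=0$.

With $\omega=(q-p)/(1-p+q)\in(0,1)$, we have $\beta_2=\omega\beta_1+(1-\omega)\beta_3$. Therefore
$$\omega D_1+(1-\omega)D_3-D_2=\tfrac\tau2\big[\omega\pi_1(\beta_1-\bar\beta)^2+(1-\omega)\pi_3(\beta_3-\bar\beta)^2-\pi_2(\beta_2-\bar\beta)^2\big]. \tag{21}$$
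On the edge $\{1,3\}$, the right side is positive. Thus $\bar D_2<0$ and $\langle v,\bar D\rangle>0$.

On the edge $\{1,2\}$, the right side of (21) equals $\frac\tau2\pi_1\pi_2(\omega\pi_2-\pi_1)$. Hence $\langle v,\bar D\rangle=\bar D_3$ has the sign of
$$\int_{\mathbb R}\frac{\omega\pi_2-\pi_1}{\sqrt{\pi_1\pi_2}}\,\exp\Big(-\frac{(1-2p)z+pe^{-z}+(1-p)e^z}{\tau}\Big)\,dz .$$
Let $p\to0$, so that $\omega\to q/(1+q)>0$. The negative part of the integrand is supported on $z\ge\ln\omega$, and its integral stays bounded. The integral of the positive part tends to infinity by Fatou's lemma, since the limiting integrand grows exponentially as $z\to-\infty$. So $\bar D_3>0$ for small $p$, which completes the proof. ∎

*Remark 3.* By Proposition 1, Onflow keeps all three assets in this market, with the same $\tau$ and for all small $h$. The example concerns holdings and does not claim a large loss of growth, since the third asset is nearly replicated by a long-short combination of the other two.

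## 5 Conclusion

Run on log-normal prices with a constant learning rate, Onflow almost surely selects the assets of the Kelly portfolio and eliminates the others at rate $1/t$. The learning rate influences long-run growth only through the fluctuations inside the Kelly face. Exact integration of the flow is essential, because the Euler scheme can select the wrong assets however small its learning rate.

The results have several limits. They assume zero fees and, apart from step 1 of Proposition 1, the absence of borderline assets. The threshold $h_0$ comes from a compactness argument and is not explicit. The conclusions are almost sure asymptotics and give no bound on the time needed to find the right assets.
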